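# WHEN CAN A PENALTY GUARANTEE OPTIMAL SPARSE RECONSTRUCTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Theorem 1 of *When Do Variational Autoencoders Know What They Don't Know?* says that an autoencoder penalty needs an unbounded gradient around zero if it is to guarantee exact reconstruction from the fewest active latent dimensions. We prove this in a few lines by comparing the exact code with the zero code under a decoder that only rescales its input. The argument works in every admissible dimension and assumes no concavity, monotonicity or differentiability. It shows that the penalty must jump at zero. A second short comparison covers trade-off parameters and hard reconstruction constraints.

## 1 INTRODUCTION

Let $\boldsymbol X\in\mathbb R^{d\times n}$ have columns $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(n)}$. An autoencoder computes codes $\boldsymbol z^{(i)}=\boldsymbol\mu_z(\boldsymbol x^{(i)};\phi)\in\mathbb R^\kappa$ and reconstructions $\boldsymbol\mu_x(\boldsymbol z^{(i)};\theta)$, with $\theta$ confined to a set $\Theta$. Collect the codes as the columns of $\boldsymbol Z\in\mathbb R^{\kappa\times n}$, and write $\boldsymbol z_k$ for its $k$-th row. For a penalty $h:[0,\infty)\to\mathbb R$, Anonymous (n.d.), hereafter the source paper, studies

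$$
\mathcal L_h(\theta,\phi)=h(E)+\frac1d\sum_{k=1}^{\kappa}h\Big(\tfrac1n\|\boldsymbol z_k\|_2^2\Big),
\qquad
E=\frac1{dn}\sum_{i=1}^n\big\|\boldsymbol x^{(i)}-\boldsymbol\mu_x(\boldsymbol z^{(i)};\theta)\big\|_2^2. \tag{1}
$$

Its theorem concerns problems in which $E=0$ requires $r<d$ nonzero rows of $\boldsymbol Z$. If minimizing (1) is guaranteed to give $E=0$ with at most $r$ nonzero rows, then $h$ has an unbounded gradient around zero. This supports the view that the large gradients seen in variational autoencoder training are a price of fitting low-dimensional data exactly.

The original proof takes $d=\kappa=2$ and $r=1$. It assumes that $h$ is concave, non-decreasing and differentiable, and asserts that these assumptions can be removed. It builds a decoder from a truncation map, a nonlinear curve and the identity, and generates data from a prior concentrated where the curve is near the origin. A sparse code with large entries then loses to a denser code with tiny entries. A later version of the result appears in Dai et al. (2021). As we recall it, without having rechecked its proof, that version allows different penalties in the two terms and uses the same kind of construction.

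Using scale to defeat a sparsity penalty is an old idea. For instance, Lu & Zhang (2010, Appendix) make $\ell_p$ regularization miss a sparse solution by enlarging some dictionary columns. It is also familiar from thresholding estimators that a weak signal is sent to zero (Fan & Li, 2001). Our contribution is to observe that these two effects alone prove the theorem, for arbitrary $h$. No nonlinear curve, mixture of decoders, prior or reduction to concave penalties is needed, and no outside result is used.

Section 2 makes the guarantee precise. Section 3 states the theorem and the variants mentioned in the source paper. Complete proofs are in the supplementary.

## 2 THE MEANING OF A RECOVERY GUARANTEE

Fix integers $n\ge1$, $1\le r<d$ and $\kappa\ge r$. An *instance* consists of data, a decoder family with its constraint set $\Theta$, and an encoder family, such that the least number of nonzero rows of $\boldsymbol Z$ among solutions with $E=0$ is $r$. Following the source paper, a solution with $E=0$ and $r$ nonzero rows is an *optimal sparse reconstruction*.

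Call an objective *reliable* if, on every instance, each solution that is not an optimal sparse reconstruction costs strictly more than some solution that is. When the minimum is attained, this says exactly that every global minimizer is an optimal sparse reconstruction, which is the guarantee in the source paper. Our wording avoids having to assume attainment.

The guarantee must range over instances, as it does in the original proof by counterexample. To see why, take $d=2$, $\kappa=r=n=1$, the sample $(a,0)^\top$ and the decoder $z\mapsto(az,0)^\top$. The objective is

$$
h\big(\tfrac12a^2(1-z)^2\big)+\tfrac12h(z^2).
$$

Let $h$ be smooth, zero at zero, positive elsewhere, and equal to $1$ on $[1/8,\infty)$. For $a=1$, the unique minimizer is the exact code $z=1$, with cost $1/2$. Indeed, $z\le1/2$ makes the first term $1$, while $z>1/2$ makes the second term $1/2$. So a bounded gradient can succeed on a single instance. For small $a$, however, the exact code still costs $1/2$, while $z=0$ costs only $h(a^2/2)$. The general proof uses just this comparison.

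## 3 IMPLICATIONS FOR THE PENALTY

### 3.1 A Jump at Zero as a Necessary Condition

**Theorem 1** *Let $h:[0,\infty)\to\mathbb R$ be any function. If $\mathcal L_h$ is reliable, then*

$$
h(u)-h(0)\;>\;\frac rd\,\big[h(1)-h(0)\big]\;>\;0\qquad\text{for all }u>0. \tag{2}
$$

*In particular, $[h(u)-h(0)]/u\to+\infty$ as $u\to0^+$, so $h$ has an unbounded gradient around zero.*

The last sentence is the conclusion of the source theorem. As in that paper's treatment of the indicator $\mathcal I[u>0]$, a jump counts as an unbounded gradient. Inequality (2) also excludes continuous penalties of infinite slope, such as $\sqrt u$. For concave non-decreasing $h$ in two dimensions, this strengthening is implicit in the original argument.

### 3.2 Trade-off Parameters and Hard Constraints

The source paper remarks that its conclusion survives a trade-off parameter, or the replacement of the data term by the constraint $E=0$. Both are cases of

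$$
\mathcal L_{g,h}(\theta,\phi)=g(E)+\lambda\sum_{k=1}^{\kappa}h\Big(\tfrac1n\|\boldsymbol z_k\|_2^2\Big), \tag{3}
$$

where $\lambda>0$ and $g:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is any function with $g(0)$ finite. The hard constraint corresponds to $g=+\infty$ on $(0,\infty)$. Under that constraint there is nothing to prune when $\kappa=r$, so we take $\kappa>r$.

**Theorem 2** *Let $\kappa>r$ and let $h:[0,\infty)\to\mathbb R$ be any function. If $\mathcal L_{g,h}$ is reliable, then*

$$
h(u)-h(0)\;>\;\frac r{r+1}\,\big[h(v)-h(0)\big]\;>\;0\qquad\text{for all }u,v>0. \tag{4}
$$

*Conversely, (4) implies that both $\mathcal L_h$ and the hard-constrained objective are reliable.*

Thus, for $\kappa>r$, condition (4) describes exactly which penalties make (1) reliable. The necessity proof keeps the source paper's comparison between a sparse and a dense exact code, but realizes it with linear decoders. Theorem 2 is not used in proving Theorem 1.

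## REFERENCES

Anonymous. When do variational autoencoders know what they don't know? Manuscript under double-blind review, n.d.

Bin Dai, Li K. Wenliang, and David Wipf. On the value of infinite gradients in variational autoencoder models. In *Advances in Neural Information Processing Systems*, 2021.

Jianqing Fan and Runze Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

Zhaosong Lu and Yong Zhang. Penalty decomposition methods for $l_0$-norm minimization. *arXiv preprint arXiv:1008.5372*, 2010.

# Supplementary File

Adding a constant to $h$ shifts every cost equally, so we assume $h(0)=0$. Let $\boldsymbol P$ be the $d\times\kappa$ matrix with ones on its main diagonal and zeros elsewhere. Let $\boldsymbol S$ be any $r\times n$ matrix with entries $\pm1$. Each code compared in the two constructions is a linear function of the data, so the encoder family may be any family containing the linear maps.

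## 1. Proof of Theorem 1

Given $u>0$, put $a=\sqrt{du/r}$ and take

$$
\boldsymbol X=a\begin{bmatrix}\boldsymbol S\\ \boldsymbol 0\end{bmatrix},\qquad
\boldsymbol\mu_x(\boldsymbol z;\theta)=\theta\boldsymbol P\boldsymbol z,\qquad \Theta=\{a\}.
$$

Zero error forces the first $r$ rows of $\boldsymbol Z$ to equal $\boldsymbol S$, and it is achieved when the other rows vanish. So this is an instance, and that code is its only optimal sparse one. It costs $\frac rd h(1)$.

The code $\boldsymbol Z=\boldsymbol0$ has error $E=a^2r/d=u>0$ and costs $h(u)$. Reliability therefore gives

$$
h(u)>\frac rd\,h(1)\qquad\text{for every }u>0.
$$

Taking $u=1$ and using $r<d$ gives $h(1)>0$. This proves (2). ∎

**High-level picture:** Shrinking the data and the decoder together leaves the cost of encoding unchanged. If $h$ is continuous at zero, it drives the cost of ignoring the data to zero.

## 2. Proof of Theorem 2

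**Necessity:** Given $u,v>0$, let $\boldsymbol s_1,\dots,\boldsymbol s_r$ be the rows of $\boldsymbol S$. Let $\boldsymbol X$ have rows $\boldsymbol s_1,\dots,\boldsymbol s_r,\boldsymbol s_r$, followed by $d-r-1$ zero rows. Take $\Theta=\{0,1\}$ and

$$
\boldsymbol\mu_x(\boldsymbol z;0)=u^{-1/2}\boldsymbol P\boldsymbol z,\qquad
\boldsymbol\mu_x(\boldsymbol z;1)=v^{-1/2}\boldsymbol P(\boldsymbol z+z_r\boldsymbol e_{r+1}),
$$

where $z_r$ is the $r$-th coordinate of $\boldsymbol z$ and $\boldsymbol e_{r+1}\in\mathbb R^\kappa$ is a standard basis vector. Zero error forces the first $r+1$ rows of $\boldsymbol Z$ to be

$$
\sqrt u\,(\boldsymbol s_1,\dots,\boldsymbol s_r,\boldsymbol s_r)\ \text{ if }\theta=0,
\qquad
\sqrt v\,(\boldsymbol s_1,\dots,\boldsymbol s_r,\boldsymbol 0)\ \text{ if }\theta=1.
$$

With all remaining rows zero, both codes are exact, and the second gives the only optimal sparse reconstruction. Reliability yields

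$$
g(0)+\lambda(r+1)h(u)>g(0)+\lambda r\,h(v).
$$

Taking $u=v$ gives $h(v)>0$, and (4) follows.

**Sufficiency:** On any instance, choose an optimal sparse reconstruction, and let $M$ be the largest value of $h(\|\boldsymbol z_k\|_2^2/n)$ over its $r$ nonzero rows. Its cost under $\mathcal L_h$ is at most $rM/d$. By (4), $h(u)>rM/(r+1)>0$ for every $u>0$.

A solution that is not an optimal sparse reconstruction has at least $r+1$ nonzero rows or has $E>0$. In the first case its row penalties alone exceed $rM/d$. In the second case its cost is at least $h(E)>rM/(r+1)\ge rM/d$. Under the hard constraint, the first case is the same with $\lambda$ in place of $1/d$, and the second has infinite cost. ∎

## 3. Further Analysis of the Counterexample

The failure in the proof of Theorem 1 is not caused by a frozen decoder, a tie or a missing minimizer. Suppose $h$ is continuous and non-decreasing with $h(1)>0$. This includes every nonconstant bounded-gradient penalty treated in the original proof. Enlarge $\Theta$ to $[0,a]$ and, as in that proof, minimize directly over $\boldsymbol Z$.

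Replacing $(\theta,\boldsymbol Z)$ by $(a,\theta\boldsymbol Z/a)$, and then clipping each code entry to $[-1,1]$, increases neither the error nor any row norm. The minimum is therefore attained, by compactness.

An exact solution has $\theta>0$ and first $r$ rows $(a/\theta)\boldsymbol S$, so it costs at least $\frac rd h(1)$. For small $u$, the cost $h(u)$ of the zero code is strictly lower. Hence global minimizers exist, and every one of them has positive reconstruction error.
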